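# Emergence of orientation maps: Effect of cell density fluctuations and hyperuniformity in a layered network

Claude

*Autonomous unpublished manuscript*

## Abstract

In Linsker's feed-forward network, Hebbian learning driven by noise produces orientation selective cells but leaves their orientations arbitrary. Orientation maps have therefore been attributed to lateral connections. We prove that irregular placement of the input cells is enough to produce them.

We consider linear networks of any depth with circularly symmetric connectivity, in the regime where the uniform network develops bi-lobed cells. Only the first layer is irregular. The learned receptive field is taken to be the leading eigenfunction of the learning equation, and the results hold in the limit of high cell density, for mosaics whose fluctuations have an isotropic Gaussian limit.

The preferred orientations then form a smooth map with pinwheels, independent of the initial weights, and we determine its law. For three layers with Gaussian connectivity, the number of pinwheels per squared column spacing (defined by the mean wavenumber) is $256/75$ for a Poisson mosaic and $4096/1225$ for a jittered lattice. Within our class of networks, the value $\pi$ reported for visual cortex can be approached if and only if the mosaic is hyperuniform. Otherwise every network gives more than $3.21$. We also obtain the radial or tangential bias caused by a weak change of density with eccentricity.

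## 1 Introduction

Synaptic plasticity driven by spontaneous activity is a leading explanation for the structure found in the primary visual cortex before visual experience. That structure has two levels. Individual cells are selective for orientation, and their preferences form a roughly periodic map, punctuated by pinwheels. Across distantly related species, the number of pinwheels per squared column spacing is close to $\pi$ (Kaschube et al., 2010).

Linsker (1986a,b) showed by simulation that a layered network driven by noise develops spatial opponent and orientation selective cells. MacKay and Miller (1990) related the outcome of learning to the eigenfunctions of the learning equation, and found that strong homeostasis can make a pair of bi-lobed eigenfunctions dominant. This pair is degenerate, so each cell takes its orientation from its own initial weights. To obtain maps, Linsker (1986c), Miller (1994) and Wimbauer et al. (1998) coupled the output cells laterally. The established derivation of the value $\pi$ also uses lateral interactions, of long range (Kaschube et al., 2008, 2010; Wolf et al., 2027).

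A second line of work traces the map to the retinal mosaic. In the statistical wiring models of Soodak (1987), Ringach (2004) and Paik and Ringach (2011), a cortical cell inherits its tuning from a few ON and OFF ganglion cells, without learning. Schottdorf et al. (2014, 2015) found that realistic mosaics lack the order those models need, and that the models miss the observed pinwheel statistics. Closer to the present work, Nguyen and Freeman (2019) obtained maps in simulations that combine Hebbian learning with irregular ON and OFF mosaics.

Davey et al. (2018) dropped the assumption that the layers of Linsker's network are uniform. They represented a decline in cell density by a connection radius that grows with eccentricity, and observed numerically that the leading eigenfunction acquires an orientation tied to position. This suggests a more general question. Every irregular mosaic has density changes at all positions. Do these determine an entire orientation map, and can that map have the observed pinwheel density?

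We answer both questions for dense mosaics, in networks whose uniform version develops bi-lobed cells, using the leading eigenfunction as the learned receptive field. Arbitrarily small density fluctuations determine a map of fully tuned cells (Theorem 1). For three layers with Gaussian connectivity, its pinwheel density does not depend on the network parameters (Theorem 2). Over all such networks, the pinwheel density can approach $\pi$ exactly when the mosaic is hyperuniform, meaning that its long-wavelength density fluctuations are suppressed (Theorem 3).

Several of the tools are classical. We use degenerate perturbation theory (Kato, 1995), and the notion of hyperuniformity is due to Torquato and Stillinger (2003). Orientation maps were described as filtered noise by Rojer and Schwartz (1990). Singularities of Gaussian fields were counted by Berry and Hannay (1977), and Wolf and Geisel (1998) obtained the lower bound $\pi$ for Gaussian maps. Here the filter is derived from the learning rule. It turns out to be the square of a receptive field, and this constraint gives Theorem 3.

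Section 2 specifies the model. Section 3 finds the leading eigenfunctions for uniform and irregular input layers. Section 4 derives the pinwheel densities and the effect of eccentricity, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2 Methods

### 2.1 Network specification

We identify each layer with $\mathbb R^2=\mathbb C$ and write $\hat f(\xi)=\int f(u)e^{-i\xi\cdot u}du$. The input layer $A$ drives layer $B$ through any number of fixed linear stages. Their combined kernel is a real, circularly symmetric Schwartz function $g$, scaled so that $\int g^2=1$.

A layer $C$ cell at position $c$ has plastic synapses from layer $B$, with density $\rho(x)$ at position $c+x$. Here $\rho$ is a circularly symmetric probability density with all moments finite. There are no lateral connections. The *Gaussian network* is Linsker's three-layer case,

$$g(x)\propto e^{-|x|^2/\sigma_{AB}^2},\qquad \rho(x)=\frac{1}{\pi\sigma_{BC}^2}e^{-|x|^2/\sigma_{BC}^2}.\tag{1}$$

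Layer $A$ consists of cells at random positions $u_j$, with nominal density $N$. The number of cells in a disc about the origin is assumed to grow at most polynomially with its radius. Put

$$\mu=\frac1N\sum_j\delta_{u_j},\qquad \nu_\varepsilon(f)=\frac1\varepsilon\Big(\int f\,d\mu-\int f\,du\Big),\tag{2}$$

where $\varepsilon=\varepsilon(N)$ measures the size of the density fluctuations and tends to zero as $N\to\infty$. We call the family a *mosaic of exponent* $\alpha\ge0$ if it satisfies two conditions.

**(M1)** There is a continuous seminorm $\|\cdot\|_*$ on Schwartz space such that $\mathrm E|\nu_\varepsilon(f)|^2\le\|f\|_*^2$ for all $f$ and all large $N$.

**(M2)** For each real Schwartz function $f$, $\nu_\varepsilon(f)$ converges in law to a normal variable $\nu(f)$ with

$$\mathrm E\,\nu(f)=\int fm\,du,\qquad \operatorname{Var}\nu(f)=\frac1{4\pi^2}\int|\xi|^\alpha|\hat f(\xi)|^2d\xi.\tag{3}$$

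The function $m$ is continuous and polynomially bounded, and describes a systematic change of density. The mosaic is *hyperuniform* if $\alpha>0$.

Appendix A verifies two examples.

- A Poisson process of intensity $N(1+\varepsilon m)_+$ has $\varepsilon=N^{-1/2}$ and $\alpha=0$.
- A *jittered lattice* has $u_j=N^{-1/2}(j+\zeta_j)$, where $j$ runs over a lattice of unit density and the $\zeta_j$ are independent, identically distributed, bounded and centred, with covariance $\tau^2I$, $\tau>0$. It has $\varepsilon=\tau/N$, $m=0$ and $\alpha=2$.

### 2.2 Neuron model

Layer $A$ cells fire independently and with equal variance, and all later cells are linear. Activity in layer $B$ is then correlated only through shared inputs. Its normalised covariance is

$$Q(x,y)=\int g(x-u)\,g(y-u)\,\mu(du).\tag{4}$$

The *uniform network* has $\mu(du)=du$, and we mark its quantities with a superscript $0$. For Eq. (1) it has the usual covariance $Q^0(x,y)=\exp(-|x-y|^2/2\sigma_{AB}^2)$.

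### 2.3 Learning dynamics

Let $\mathcal H=L^2(\rho\,dx)$. Between the weight bounds, the weights of the cell at $c$ obey (Linsker, 1986a; MacKay and Miller, 1990)

$$\dot w=k_1+M_cw,\qquad (M_cw)(x)=\int\big(Q(c+x,c+y)+k_2\big)w(y)\rho(y)\,dy,\tag{5}$$

where $k_1$ and $k_2$ are homeostatic constants. The operator $M_c$ is compact and self-adjoint on $\mathcal H$.

Suppose that its largest eigenvalue $\lambda_c$ is positive and simple, with unit eigenfunction $w_c$. Then $w/\|w\|\to\pm w_c$ unless $\langle w(0)+k_1/\lambda_c,w_c\rangle=0$. As in Davey et al. (2018), we take $w_c$ to be the learned weight structure. Weight bounds are considered in Section 3.3.

## 3 Eigenfunctions of the learning equation

### 3.1 Eigenfunctions for a uniform input layer

The operator $M^0$ commutes with rotations and reflections, so its eigenfunctions can be classified by angular frequency. Only frequency one gives a single preferred orientation.

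We call a network *bi-lobed* if the largest eigenvalue $\lambda$ of $M^0$ is positive and its eigenspace has an orthonormal basis

$$\phi_1=p(|x|)\cos(\arg x),\qquad \phi_2=p(|x|)\sin(\arg x).$$

Every $\phi^\theta=\phi_1\cos\theta+\phi_2\sin\theta$ is then a leading eigenfunction. For the Gaussian network, the regime found by MacKay and Miller (1990) can be delimited exactly (Appendix B).

**Proposition 1.** *Define $q\in(0,1)$ by $(1-q)^2/q=2\sigma_{AB}^2/\sigma_{BC}^2$, and let $\Theta=\sum_{j\ge1}q^{2j+1}/(1-q^{2j+1})$. The Gaussian network is bi-lobed if and only if*

$$\Theta<1\qquad\text{and}\qquad k_2<-\frac{1-q}{(1+q)(1-\Theta)}.\tag{6}$$

*The first condition holds whenever $\sigma_{BC}\le4\sigma_{AB}$.*

In any bi-lobed network, the receptive fields of $\phi_1$ and $\phi_2$ on layer $A$ are the Schwartz functions $R_i=g*(\rho\phi_i)$. They are non-zero, since $\int R_i^2=\lambda$. By symmetry there is a real profile $r$ such that

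$$R=R_1+iR_2=r(|u|)e^{i\arg u},\qquad F:=R^2=r(|u|)^2e^{2i\arg u}.\tag{7}$$

### 3.2 Eigenfunctions for an irregular input layer

We write $O_P(\varepsilon)$ for a quantity whose norm, divided by $\varepsilon$, is bounded in probability as $N\to\infty$. The following theorem is proved in Appendix C.

**Theorem 1.** *Fix a bi-lobed network, a mosaic of any exponent and a closed disc $\Omega$. On an event whose probability tends to one as $N\to\infty$, there is a smooth function $z_\varepsilon:\Omega\to\mathbb C$ with the following properties.*

*(i) The two largest eigenvalues of $M_c$ are positive and differ by $\varepsilon|z_\varepsilon(c)|$. Wherever $z_\varepsilon(c)\ne0$,*

$$w_c=\pm\phi^{\theta(c)}+O_P(\varepsilon),\qquad \theta(c)=\tfrac12\arg z_\varepsilon(c).\tag{8}$$

*The response of this cell to a grating of fixed wavevector $\xi$ has amplitude $|\hat R(\xi)|\,|\cos(\arg\xi-\theta(c))|+O_P(\varepsilon)$. Both errors are uniform in $c$.*

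*(ii) In $C^1(\Omega)$,*

$$z_\varepsilon(c)=\frac1{\varepsilon N}\sum_jF(u_j-c)+O_P(\varepsilon),\tag{9}$$

*and $z_\varepsilon$ converges in law to the smooth Gaussian field $Z(c)=\nu(F(\cdot-c))$.*

*(iii) With probability tending to one, $z_\varepsilon$ has finitely many zeros and each is a pinwheel: along a small loop around it, $\theta$ turns by $\pm\pi$ and the two lobes are exchanged. The number, positions and signs of the pinwheels converge in law to those of the zeros of $Z$.*

The preferred stripes are perpendicular to $\theta(c)$. The depth of tuning does not vanish with $\varepsilon$, because the fluctuations only have to choose among degenerate receptive fields that are already fully tuned. Their size sets the time needed for that choice, which is of order $1/(\varepsilon|z_\varepsilon|)$. Neighbouring cells agree because they sample the same fluctuations.

In the Gaussian network, Appendix B gives

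$$F(u)\propto(\partial_1+i\partial_2)^2e^{-2|u|^2/\ell^2},\qquad \ell^2=\sigma_{AB}\sqrt{\sigma_{AB}^2+2\sigma_{BC}^2}.\tag{10}$$

To leading order, $\theta$ is therefore the direction in which the smoothed cell density has its largest second derivative. The pinwheels are the umbilic points of that density, where its Hessian is isotropic.

### 3.3 Effect of weight bounds

Let $k_1=0$ and impose $|w|\le1$, with a weight held at a bound while Eq. (5) pushes it outwards. Let $W^\theta(t)$, $t\in\mathbb R$, be the solution for the uniform network that equals $e^{\lambda t}\phi^\theta$ until it first meets a bound. The orientation in Theorem 1 carries over into the saturated phase (Appendix D).

**Proposition 2.** *In the setting of Theorem 1, fix $c$ and $t$. Start the bounded dynamics from $\delta w_0$, where $w_0$ is bounded and not orthogonal to $w_c$. Choose the sign of $w_c$ so that $a=\langle w_0,w_c\rangle>0$, and choose $\theta(c)$ modulo $2\pi$ so that Eq. (8) holds with the plus sign. Put $t_\delta=-\lambda_c^{-1}\log(a\delta)$. Then*

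$$\lim_{\delta\to0}\big\|w(t_\delta+t)-W^{\theta(c)}(t)\big\|\longrightarrow0\quad\text{in probability as }N\to\infty.$$

*In the Gaussian network, $W^\theta(t)$ converges as $t\to\infty$ to the saturated structure $\operatorname{sign}(x_1\cos\theta+x_2\sin\theta)$.*

## 4 Emergence of orientation maps

### 4.1 Column spacing and pinwheel density

In Sections 4.1 and 4.2 we take $m=0$. The limiting map $Z$ is then stationary, with power spectrum proportional to

$$P(\xi)=|\xi|^\alpha|\hat F(\xi)|^2.\tag{11}$$

Since $F$ has angular frequency two, $P(\xi)=O(|\xi|^{4+\alpha})$ at the origin. The map is thus band-pass even when the cell positions are completely uncorrelated.

Let $K=|\xi|$, where $\xi$ has probability density proportional to $P$. We define the column spacing as $\Lambda=2\pi/\mathrm EK$. The *pinwheel density* $D$ is the number of zeros of $Z$ per area $\Lambda^2$, in the limit of large discs. The next result is proved in Appendix E.

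**Theorem 2.** *For every bi-lobed network and every mosaic with $m=0$, this limit exists almost surely and equals*

$$D=\pi\Big(1+\frac{\operatorname{Var}K}{(\mathrm EK)^2}\Big).\tag{12}$$

*For every Gaussian network satisfying Eq. (6),*

$$\Lambda=\pi\ell\,\frac{\Gamma(3+\alpha/2)}{\Gamma(7/2+\alpha/2)},\qquad D=\pi\,\frac{\Gamma(3+\alpha/2)\,\Gamma(4+\alpha/2)}{\Gamma(7/2+\alpha/2)^2}.\tag{13}$$

*In particular, $D=256/75\approx3.41$ for a Poisson mosaic, and $D=4096/1225\approx3.34$ for a jittered lattice.*

### 4.2 Pinwheel density in deeper networks

By Eq. (12), $D$ is close to $\pi$ exactly when the map has a sharply defined wavelength. One might expect to achieve this by adding spatial opponent layers, which sharpen the wavelength of the input correlations. Whether that is possible depends on the mosaic.

An *opponent stack* of depth $L$ has $\hat g(\xi)\propto h(|\xi|)^L$. Here $h(|\xi|)$ is a real Schwartz function, and for some $b>0$,

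$$h(1)=1,\qquad |h(k)|\le e^{-b(k-1)^2}\quad(k\ge0).\tag{14}$$

The unit of length has been chosen to put the peak of $h$ at $1$. An example is the centre-surround Laplacian of Gaussian, $h(k)=k^2e^{1-k^2}$, with $b=1$.

**Theorem 3.** *Fix a mosaic of exponent $\alpha$ with $m=0$. The infimum of $D$ over all bi-lobed networks equals $\pi$ if and only if the mosaic is hyperuniform. More precisely:*

*(i) If $\alpha=0$, then $D>3.21$ for every bi-lobed network, whatever $g$, $\rho$ and $k_2$.*

*(ii) Let $\alpha>0$. Fix $h$ as in Eq. (14), a Gaussian $\rho$ with $\sigma_{BC}\le2$, and a sufficiently negative $k_2$. The network built on the opponent stack is bi-lobed for all large $L$, and as $L\to\infty$,*

$$\mathrm EK\to2,\qquad D=\pi+O(1/\log L).$$

The proofs are in Appendices F and G. Both rest on the identity $F=R^2$. Squaring a receptive field that oscillates with wavenumber $1$ produces one band near wavenumber $2$ and another near $0$. No choice of connectivity can make the result narrow-band, because the profile $r^2$ is non-negative. A hyperuniform mosaic supplies little power to the lower band, which leaves the upper one. The column spacing then tends to half the wavelength preferred by the cells.

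### 4.3 Effect of eccentricity

Now let the mean density vary with eccentricity by an amount comparable to the fluctuations. Take $m(u)=n(|u|^2)$, with $n$ twice continuously differentiable.

**Corollary.** *In a bi-lobed network, the probability that the preferred stripes of the cell at $c\ne0$ lie within $45^\circ$ of the radial direction tends to $\Phi(-\chi/v)$. Here $\Phi$ is the standard normal distribution function, $v^2=(8\pi^2)^{-1}\int P$, and*

$$\chi=\frac{4|c|^2}{3}\int_0^\infty r(t)^2t^3\int_0^{2\pi}n''\big(|c|^2+t^2+2|c|t\cos\psi\big)\sin^4\psi\,d\psi\,dt.\tag{15}$$

The proof is in Appendix E. The map acquires a statistical bias, which is radial if $n''<0$ and tangential if $n''>0$. This concerns a density change at fixed connection radii, and so differs from the changing radius simulated by Davey et al. (2018).

## 5 Discussion

The uniform Linsker network cannot choose an orientation, and this makes it sensitive to arbitrarily weak irregularity. We have shown that, in the bi-lobed regime, the discreteness of a dense input layer is enough to turn independently learning cells into a map with columns and pinwheels. The mechanism needs neither lateral connections nor an ordered pair of ON and OFF lattices.

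It follows that a pinwheel density near $\pi$ does not by itself imply long-range cortical interactions. Within the present class of networks, however, approaching $\pi$ requires a specific and measurable property of the retina. Eq. (9) makes a further prediction, that the map can be computed from the positions of the input cells and the shape of a single receptive field.

The results have the following limits.

- The cell density tends to infinity first, followed by the area and then the depth.
- Connections are represented by their mean density, and the intermediate layers are uniform and prescribed. Independent wiring noise at each output cell would compete with the shared fluctuations.
- Proposition 2 covers any fixed time after saturation begins. It does not exclude a slow drift of orientation at later times.
- The constants refer to a column spacing defined by the mean wavenumber. A comparison with experiment should apply the same estimator to model and data, and we have not examined the other statistics reported by Kaschube et al. (2010).
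- The bound $3.21$ is not claimed to be sharp. The optimal constant for $\alpha=0$ lies between it and $256/75$.

## Appendix

Throughout, $C$ and $c_0$ denote positive constants that may change from line to line.

### A Density fluctuations of the two mosaics

For the Poisson mosaic, $\nu_\varepsilon(f)$ has mean $\int f\max(m,-1/\varepsilon)$. Its cumulant of order $j\ge2$ is $\varepsilon^{j-2}\int f^j(1+\varepsilon m)_+$. This gives (M1) and (M2) with $\alpha=0$.

For the jittered lattice put $a=N^{-1/2}$. Poisson summation gives

$$\mathrm E\int f\,d\mu=\sum_l\hat f(l/a)\,\mathrm Ee^{il\cdot\zeta_0}=\int f+O(a^3),$$

where $l$ runs over the reciprocal lattice. Hence $\mathrm E\nu_\varepsilon(f)=O(a)$.

The centred part of $\nu_\varepsilon(f)$ is a sum over $j$ of independent centred terms

$$\tau^{-1}a\,\zeta_j\cdot\nabla f(aj)+O\big(a^2(1+|aj|)^{-2}\big).$$

These are uniformly $O(a)$, and their variances sum to $\int|\nabla f|^2+O(a)$. All the implied constants are controlled by Schwartz seminorms of $f$, which gives (M1). Lindeberg's theorem gives (M2) with $\alpha=2$.

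### B Derivation of the bi-lobed regime

The eigenfunctions for $k_2=0$ are known (MacKay and Miller, 1990; Wimbauer et al., 1998; Davey et al., 2018). We recover them in our normalisation. Put $\gamma=(1-q)/(2q\sigma_{AB}^2)$, so that $\gamma(1-q)=\sigma_{BC}^{-2}$. A Gaussian integral shows that, when $k_2=0$, the functions

$$e_t(x)=\exp\Big(-q\gamma|x|^2+t\cdot x-\frac{|t|^2}{4\gamma(1+q)}\Big),\qquad t\in\mathbb R^2,$$

satisfy $M^0e_t=(1-q)^2e_{qt}$. Expanding in $t$ gives a complete orthogonal set of Hermite eigenfunctions, with eigenvalue $\lambda_j=(1-q)^2q^j$ in degree $j$. Degree one is the bi-lobed pair $x_ie^{-q\gamma|x|^2}$.

The circularly symmetric eigenfunctions are $\psi_j=e^{-q\gamma|x|^2}\mathrm L_j(\gamma(1+q)|x|^2)$, with eigenvalues $\lambda_{2j}$, where $\mathrm L_j$ is the Laguerre polynomial. The Laplace transform and orthonormality of $\mathrm L_j$ give

$$\langle1,\psi_j\rangle=(1-q)(-q)^j,\qquad \|\psi_j\|^2=\frac{1-q}{1+q}.$$

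The $k_2$ term acts only on circularly symmetric functions. The network is therefore bi-lobed exactly when the top eigenvalue on that subspace is below $\lambda_1$. This fails for $k_2\ge0$. For $k_2<0$, that eigenvalue is the root in $(\lambda_2,\lambda_0)$ of

$$S(s)=-\frac1{k_2},\qquad S(s)=\sum_{j\ge0}\frac{(1-q^2)q^{2j}}{\lambda_{2j}-s}.$$

On this interval $S$ increases from $-\infty$ to $\infty$. The condition is thus $S(\lambda_1)>-1/k_2$. Since $S(\lambda_1)=\frac{1+q}{1-q}(1-\Theta)$, this is Eq. (6).

If $\sigma_{BC}\le4\sigma_{AB}$, then $q<0.704$ and

$$\Theta\le\frac{q^3}{1-q^3}+\frac{q^5}{(1-q^2)(1-q^5)}<0.96.$$

This proves Proposition 1.

Finally, $\rho\phi_i\propto x_ie^{-\gamma|x|^2}$. Hence $R\propto ue^{-|u|^2/\ell^2}$, with $\ell^2=\sigma_{AB}^2+1/\gamma=\sigma_{AB}^2(1+q)/(1-q)$. Squaring $R$ and using the definition of $q$ gives Eq. (10). ∎

### C Derivation of the orientation map

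**Bounds on the perturbation.** Write $M_c=M^0+\varepsilon V_c$, where $V_c$ has kernel $\nu_\varepsilon\big(g(c+x-\cdot)g(c+y-\cdot)\big)$. For $c\in\Omega$, each Schwartz seminorm of this test function, or of any of its derivatives in $c$, is bounded by a polynomial in $|x|$.

Since $\rho$ has all moments, $c\mapsto V_c$ is smooth in Hilbert–Schmidt norm. By (M1), the mean square norm of each derivative is bounded uniformly in $c\in\Omega$ and $N$. The Sobolev embedding $H^{j+2}(\Omega)\subset C^j(\Omega)$ holds for Hilbert-valued functions, and gives

$$\sup_N\mathrm E\|V\|_{C^j(\Omega)}^2<\infty\qquad\text{for every }j.\tag{16}$$

**Reduction to two dimensions.** Let $\Pi_0$ be the projection onto the span of $\phi_1$ and $\phi_2$. For a real self-adjoint $X$ of small norm, let $\Pi(X)$ be the Riesz projection of $M^0+X$ for a small circle about $\lambda$. It is analytic in $X$, and its range is spanned by the two leading eigenfunctions.

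The operator $U(X)=\Pi(X)\Pi_0\big(\Pi_0\Pi(X)\Pi_0\big)^{-1/2}$ maps the range of $\Pi_0$ isometrically onto that of $\Pi(X)$. It is analytic, and $U(X)=\Pi_0+O(\|X\|)$. Since $(M^0-\lambda)\Pi_0=0$,

$$A(X):=U^*(M^0+X)U=\lambda I+\Pi_0X\Pi_0+\Psi(X),\tag{17}$$

where $\Psi$ is analytic, $\|\Psi(X)\|\le C\|X\|^2$, and its derivative has norm at most $C\|X\|$.

By Eq. (16), with probability tending to one we may take $X=\varepsilon V_c$ for all $c\in\Omega$. In the basis $\phi_1,\phi_2$, define

$$\varepsilon z_\varepsilon=A_{11}-A_{22}+2iA_{12}.$$

The eigenvalues of the real symmetric matrix $A$ differ by $\varepsilon|z_\varepsilon|$. Its leading eigenvector is $(\cos\theta,\sin\theta)$, with $2\theta=\arg z_\varepsilon$. Thus $w_c=\pm U\phi^\theta$, which proves Eq. (8).

The complex response to a grating is

$$\int w_c(x)\rho(x)\int g(c+x-u)e^{i\xi\cdot u}\mu(du)\,dx.$$

By the argument for Eq. (16), replacing $\mu(du)$ by $du$ and $w_c$ by $\pm\phi^\theta$ changes this by $O_P(\varepsilon)$, uniformly in $c$. The resulting amplitude is $|\hat R_1\cos\theta+\hat R_2\sin\theta|=|\hat R(\xi)|\,|\cos(\arg\xi-\theta)|$. This proves (i).

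**The limit.** Fubini's theorem gives $\langle\phi_i,V_c\phi_j\rangle=\nu_\varepsilon\big((R_iR_j)(\cdot-c)\big)$. Since $R_1^2-R_2^2+2iR_1R_2=F$, Eqs. (16) and (17) imply

$$z_\varepsilon=Y_\varepsilon+O_P(\varepsilon)\ \text{ in }C^1(\Omega),\qquad Y_\varepsilon(c)=\nu_\varepsilon(F(\cdot-c)).$$

As $\int F=0$, this is Eq. (9). By Eq. (16) and the Arzelà–Ascoli theorem, $Y_\varepsilon$ is tight in every $C^j(\Omega)$. Its finite-dimensional laws converge by (M2) and the Cramér–Wold theorem. This proves (ii).

**Pinwheels.** The variable $Z(c)-\mathrm EZ(c)$ is a circular complex Gaussian with positive variance independent of $c$ (see the first paragraph of Appendix E). We use Bulinskaya's lemma: a smooth random field $\mathbb R^2\to\mathbb R^2$ with uniformly bounded one-point densities almost surely has no degenerate zero, and no zero on a given smooth curve (Azaïs and Wschebor, 2009, Propositions 6.5 and 6.11).

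So $Z$ has finitely many zeros in $\Omega$, all interior and non-degenerate. By the inverse function theorem, this property is open in $C^1(\Omega)$, and the signed zero set is continuous there. The continuous mapping theorem gives the convergence in (iii).

Around a non-degenerate zero, $\arg z_\varepsilon$ changes by $\pm2\pi$, so $\theta$ changes by $\pm\pi$. Since $U$ is single-valued, $U\phi^\theta$ changes sign. This is the familiar sign change at a conical intersection (Herzberg and Longuet-Higgins, 1963). ∎

### D Learning with weight bounds

The bounded dynamics is $\dot w\in M_cw-\mathcal N(w)$, where $\mathcal N$ is the normal cone of the convex set $\{|w|\le1\}\subset\mathcal H$. A Lipschitz perturbation of a maximal monotone operator generates a unique flow (Brézis, 1973). For solutions $w,w'$ with operators $M,M'$, monotonicity of $\mathcal N$ and Gronwall's inequality give

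$$\|w(t)-w'(t)\|\le e^{\|M\|t}\big(\|w(0)-w'(0)\|+t\|M-M'\|\big).\tag{18}$$

Next, $\|M_cw\|_\infty\le B\|w\|$, where

$$B=|k_2|+\|g\|_\infty\Big\|\int|g(c+\cdot-u)|\,\mu(du)\Big\|_{\mathcal H}.$$

Applying (M1) to translates of a bump function bounds the mean square mass of a unit disc by a polynomial in its distance from the origin. Hence $B$ is bounded in probability, and so is $\|w_c\|_\infty\le B/\lambda_c$. The same estimate shows that $\phi^\theta$ is bounded.

Choose a constant $s>|t|$ so large that $e^{-\lambda s}\|\phi^\theta\|_\infty\le\frac12$ and, with probability as close to one as desired, $e^{-\lambda_cs}\|w_c\|_\infty\le\frac12$. With probability tending to one, $\lambda_c$ is also simple.

Write $w_0=aw_c+w_\perp$. The identity $e^{t'M_c}w_\perp=w_\perp+\int_0^{t'}M_ce^{t''M_c}w_\perp\,dt''$ gives $\|e^{t'M_c}w_\perp\|_\infty=O(e^{\lambda't'})$ for some $0<\lambda'<\lambda_c$. For small $\delta$, the linear solution therefore stays inside the bounds until time $t_\delta-s$. At that time it equals $e^{-\lambda_cs}w_c+o(1)$. Applying Eq. (18) over the remaining time $s+t$, together with Eqs. (8) and (16), proves the first claim of Proposition 2.

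For the Gaussian network, take $\theta=0$. On functions odd in $x_1$, the $k_2$ term vanishes. The operator $M^0$ then acts on the half-plane $x_1>0$ as an operator $T$ with the strictly positive kernel $Q^0(x,y)-Q^0(x,(-y_1,y_2))$.

Let $v_0=e^{-\lambda s}\phi_1$, with the sign of $p$ chosen so that $v_0>0$ on the half-plane. Picard iteration gives a non-decreasing solution of $v(t)=\min\big(1,v_0+\int_0^tTv\big)$. Its odd extension solves the bounded dynamics, and so equals $W^0(t-s)$. Finally, $v(t)\ge\min(1,tTv_0)\to1$ pointwise, and hence in $\mathcal H$. ∎

### E Statistics of the limiting map

Write $\hat F(\xi)=f(|\xi|)e^{2i\arg\xi}$ with $f$ real, and put $p_j=(4\pi^2)^{-1}\int|\xi|^jP$. Consider the centred field and its two first derivatives at one point. By Eq. (3), the expectation of a product of two of them, without conjugation, is the integral of $e^{4i\arg\xi}P$ times a polynomial of degree at most two. It vanishes on integrating over the angle. With conjugation, the off-diagonal terms vanish by symmetry. The three variables are therefore independent circular Gaussians, with variances $p_0$, $p_2/2$ and $p_2/2$.

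**Proof of Theorem 2.** For $m=0$, the Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2) gives the mean number of zeros per unit area as

$$\frac1{\pi p_0}\,\mathrm E\big|\operatorname{Im}(\overline{\partial_1Z}\,\partial_2Z)\big|=\frac{p_2}{4\pi p_0}=\frac{\mathrm EK^2}{4\pi}.$$

The covariances of the field tend to zero at large distances, so it is mixing. The ergodic theorem gives almost sure convergence of the count per unit area. Multiplying by $\Lambda^2$ proves Eq. (12).

In the Gaussian network, Eq. (10) gives $P\propto|\xi|^{4+\alpha}e^{-\ell^2|\xi|^2/4}$. Thus $\ell^2K^2/4$ has the gamma distribution of shape $3+\alpha/2$, and Eq. (13) follows. ∎

**Proof of the Corollary.** In polar coordinates about $c$,

$$e^{-2i\arg c}\,\mathrm EZ(c)=\int_0^\infty r(t)^2t\int_0^{2\pi}n\big(|c|^2+t^2+2|c|t\cos\psi\big)\cos2\psi\,d\psi\,dt.$$

For any $C^2$ function $G$, two integrations by parts give $\int_0^{2\pi}G(\cos\psi)\cos2\psi\,d\psi=\frac13\int_0^{2\pi}G''(\cos\psi)\sin^4\psi\,d\psi$. The expression above therefore equals $\chi$.

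The stripes lie within $45^\circ$ of the radial direction exactly when $\operatorname{Re}(e^{-2i\arg c}z_\varepsilon(c))<0$. By Theorem 1, this real part converges to a normal variable with mean $\chi$ and variance $p_0/2=v^2$. ∎

### F Lower bound without hyperuniformity

Let $\alpha=0$. By Eq. (7), $K$ has density proportional to $k\,f_0(k)^2$, where $f_0(k)=\int_0^\infty r(t)^2J_2(kt)\,t\,dt$.

**A positivity constraint.** We use Bochner's correspondence between angular frequency two in the plane and radial functions in six dimensions (Stein and Weiss, 1971, Chapter IV). The function $G(y)=r(|y|)^2/|y|^2$ on $\mathbb R^6$ is non-negative, bounded and rapidly decreasing. Its Fourier transform at radius $k$ is $(2\pi)^3k^{-2}f_0(k)$. The radial law of $|\hat G|^2$ therefore has density proportional to $k^5k^{-4}f_0(k)^2$, which is the law of $K$.

The autocorrelation of $G$ is non-negative, and it is the inverse transform of $|\hat G|^2$. Averaging over directions in $\mathbb R^6$ gives

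$$\mathrm E\,\omega(sK)\ge0\quad\text{for all }s>0,\qquad \omega(x)=\frac{8J_2(x)}{x^2}=\frac8{3\pi}\int_{-1}^1(1-t^2)^{3/2}\cos(xt)\,dt.\tag{19}$$

**Two bounds on $\omega$.** The series $\omega(6)=\sum_{j\ge0}2(-9)^j/(j!\,(j+2)!)$ alternates, and its terms decrease in size from $j=2$. Summing through $j=8$ gives

$$\omega(6)<-0.0539.\tag{20}$$

Next, $\omega''(x)=-\frac16\mathrm E\cos(xT)$, where $T$ has density $\frac{16}\pi t^2(1-t^2)^{3/2}$ on $[-1,1]$. It has $\mathrm E|T|=64/(35\pi)$ and $\mathrm ET^2=3/8$.

Jordan's inequality gives $\cos y\ge-1+2(y/\pi-1)^2$ on $[0,2\pi]$. For $0\le x\le2\pi$, therefore,

$$\mathrm E\cos(xT)\ge-1+2\,\mathrm E\Big(\frac{x|T|}\pi-1\Big)^2\ge1-\frac{2(\mathrm E|T|)^2}{\mathrm ET^2}>-0.81.$$

The density of $T$ has two humps of height less than $1$, so its total variation is less than $4$. For $x\ge2\pi$, integration by parts then gives $|\mathrm E\cos(xT)|\le4/x<0.81$. Hence

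$$\omega''(x)\le0.135\qquad(x\ge0).\tag{21}$$

**Conclusion.** Put $X=6K/\mathrm EK$, which has mean $6$. Taylor's theorem about $6$ and Eqs. (19)–(21) give

$$0\le\mathrm E\,\omega(X)\le-0.0539+\frac{0.135}2\cdot36\,\frac{\operatorname{Var}K}{(\mathrm EK)^2}.$$

Thus $\operatorname{Var}K/(\mathrm EK)^2>0.0221$, and Eq. (12) gives $D>3.21$. This proves Theorem 3(i). ∎

### G Opponent stacks on a hyperuniform mosaic

Put $\delta=L^{-1/2}$. By Eq. (14), $|h(k)|^L\le e^{-b(k-1)^2/\delta^2}$. Since $h$ is smooth with a maximum at $1$, we also have $h(k)^L\ge c_0$ for $|k-1|\le\delta$ and large $L$. The constants below do not depend on $L$.

**The network is bi-lobed.** The probability measure $|\hat g|^2d\xi/4\pi^2$ concentrates on the unit circle as $L\to\infty$. Hence $Q^0(x,y)\to J_0(|x-y|)$ pointwise and boundedly, and $M^0$ converges in Hilbert–Schmidt norm.

Put $\kappa=\sigma_{BC}^2/2\le2$. The addition theorem and Weber's integrals (Watson, 1944) state that

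$$J_0(|x-y|)=\sum_{l\in\mathbb Z}J_l(|x|)J_l(|y|)e^{il(\arg x-\arg y)},\qquad \int J_l(|x|)^2\rho=e^{-\kappa}I_l(\kappa),\qquad \int J_0(|x|)\rho=e^{-\kappa/2}.$$

At each angular frequency $l\ge1$, the limiting operator therefore has the single non-zero eigenvalue $e^{-\kappa}I_l(\kappa)$, which decreases strictly with $l$.

On circularly symmetric functions its quadratic form is $\langle w,J_0\rangle^2+k_2\langle w,1\rangle^2$. As $k_2\to-\infty$, the top eigenvalue of this form tends to $\|J_0\|^2-\langle J_0,1\rangle^2=e^{-\kappa}(I_0(\kappa)-1)$. Comparing power series term by term gives $I_0(\kappa)-1<I_1(\kappa)$ for $\kappa\le2$.

For sufficiently negative $k_2$, the limiting operator is thus bi-lobed, with profile $p\propto J_1$. All the operators preserve angular frequency and converge in norm. So the network is bi-lobed for large $L$, and $\phi_1,\phi_2$ converge in $\mathcal H$ after a choice of sign.

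It follows that $\hat R(\xi)\propto a(|\xi|)e^{i\arg\xi}$, where

$$a(k)=h(k)^L\int p(|x|)J_1(k|x|)\rho(x)\,dx.$$

The integral converges, uniformly in $k$, to a bounded continuous function that is positive at $k=1$. There is therefore a fixed $\eta\in(0,1/20]$ such that, for large $L$,

$$|a(k)|\le Ce^{-b(k-1)^2/\delta^2},\qquad a>0\text{ on }[1-\eta,1+\eta],\qquad a\ge c_0\text{ on }[1,1+\delta].\tag{22}$$

**The spectrum.** We have $\hat F\propto\hat R*\hat R$. At a point $k$ of the positive real axis, parametrise the integration variable $\xi$ by $s=|\xi|$ and $t=|k-\xi|$. Then $|\hat F|$ at radius $k$ is proportional to $|G(k)|$, where

$$G(k)=\iint_{|s-t|<k<s+t}\frac{4st\,a(s)a(t)\cos(\beta-\beta')}{\sqrt{\big((s+t)^2-k^2\big)\big(k^2-(s-t)^2\big)}}\,ds\,dt.\tag{23}$$

Here $\beta$ and $\beta'$ are the base angles of the triangle with base $k$ and sides $s,t$.

**Upper bound.** Put $x=s-t$ and $y=s+t$. By Eq. (22) and $4st\le y^2$,

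$$|G(k)|\le C\int_{|x|<k}\frac{e^{-bx^2/2\delta^2}}{\sqrt{k^2-x^2}}\,dx\int_{y>k}\frac{y^{3/2}e^{-b(y-2)^2/2\delta^2}}{\sqrt{y-k}}\,dy.$$

Splitting the first integral at $|x|=k/2$ bounds it by $C\delta/k+Ce^{-bk^2/8\delta^2}\le C\delta/k$.

In the second integral, absorb $y^{3/2}$ into the Gaussian and split at $y-k=|k-2|/2$. The outer part is at most $C\delta|k-2|^{-1/2}$. On the inner part $|y-2|\ge|k-2|/2$, so that part is at most $C|k-2|^{1/2}e^{-c_0(k-2)^2/\delta^2}\le C\delta|k-2|^{-1/2}$. Hence

$$|G(k)|\le\frac{C\delta^2}{k\sqrt{|k-2|}}.$$

For $k>3$ we have $(s-1)^2+(t-1)^2\ge(k-2)^2/2$, and the convolution integral gives $|G(k)|\le Ce^{-bL(k-2)^2/4}$ directly. Together these bounds yield

$$\int_0^\infty(k-2)^2k^{\alpha+1}G(k)^2\,dk\le C\delta^4\int_0^3k^{\alpha-1}|k-2|\,dk+Ce^{-c_0L}\le C\delta^4.\tag{24}$$

This is the only step that uses $\alpha>0$.

**Lower bound.** Let $1\le k<2$. The part of the convolution in which $s$ or $t$ lies outside $[1-\eta,1+\eta]$ is $O(e^{-c_0L})$. On the remaining part,

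$$\cos\beta=\frac{k^2+s^2-t^2}{2ks}\ge\frac{k^2-0.2}{2.1\,k}>\frac13,$$

and likewise for $\beta'$. So $\cos(\beta-\beta')>1/3$, and the integrand in Eq. (23) is positive there. Keeping only $s,t\in[1,1+\delta]$ gives, for large $L$,

$$G(k)\ge\frac{c_0\delta^2}{\sqrt{2-k+\delta}},\qquad\text{and hence}\qquad\int_0^\infty k^{\alpha+1}G(k)^2\,dk\ge c_0\delta^4\log L.\tag{25}$$

Dividing Eq. (24) by Eq. (25) gives $\mathrm E(K-2)^2\le C/\log L$. Thus $\mathrm EK\to2$ and $\operatorname{Var}K=O(1/\log L)$, and Eq. (12) proves Theorem 3(ii). Since Eq. (12) also gives $D\ge\pi$ for every network, parts (i) and (ii) imply the stated equivalence. ∎
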